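# Optimal Recovery of Distance Travelled under the Multidimensional Integral Fractional Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance travelled by an animal is the integral of its speed, whereas telemetry records only positions. We determine how accurately this distance can be recovered from $n$ displacements in a fixed time window under the multidimensional integral fractional Ornstein–Uhlenbeck (mifOU) model, for every dimension, Hurst vector and admissible correlation. If $H$ is the smallest Hurst parameter, the optimal root mean squared error has order $n^{-(1+3H)/2}$ on the line, $n^{-1/2-2H}\sqrt{\log n}$ in the plane, and $n^{-1/2-2H}$ in higher dimensions. For quasi-uniform, possibly irregular observation times, the conditional law of the distance is asymptotically Gaussian in total variation, in two regimes. If the velocity vanishes somewhere and the dimension is at most two, the variance is governed by the local time of the velocity at zero. Otherwise, in dimension at least two, it is an integral along the track. For unknown parameters we construct an efficient estimator and an asymptotically exact interval. Intervals that ignore parameter uncertainty are exact in the first regime and too short in the second.

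## 1. Introduction

Distance travelled links telemetry to energy expenditure, foraging effort and encounter rates. It is usually computed by adding the straight-line distances between fixes, which underestimates it by an amount that depends on the sampling schedule (Rowcliffe et al., 2012). Noonan et al. (2019) proposed instead to fit a continuous-time model and to measure paths simulated conditionally on the data. They assessed this method numerically.

The standard model for this purpose has an Ornstein–Uhlenbeck velocity (Johnson et al., 2008). Ramírez-González et al. (2026) introduced the mifOU process, in which the velocity coordinates are correlated and have different Hurst parameters. They reconstruct the velocity by conditional simulation at fitted parameters. Their bands leave out estimation error, and their evidence is from finite samples. This leaves three questions: how much the positions reveal about the distance, whether conditional reconstruction extracts all of it, and whether the resulting intervals are valid.

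The closest mathematical results concern processes that are observed directly. They include the approximation of local times and occupation functionals (Jacod, 1998; Altmeyer, 2021), optimal estimation by conditional expectation for Lévy processes (Ivanovs and Podolskij, 2022), and limit theorems for additive functionals of fractional processes (Jeganathan, 2004; Jaramillo et al., 2023). For integrated processes, Didier and Zhang (2017) treat the mean squared displacement, and Bewsher et al. (2017) study moments of Gaussian arc lengths. To our knowledge, neither the optimal rate nor a limit law for the distance is known, even for the classical correlated velocity model.

In this article, we answer the three questions. The starting point is that the gradient of the distance with respect to the velocity is the heading $v/|v|$. The Gaussian form of Stein's method (Chatterjee, 2009; Nourdin and Peccati, 2012) then reduces the conditional limit theorem to a law of large numbers for changes of heading between fixes. The heading is singular where the animal stops, and this produces the two regimes. The thresholds $H=1/4$ and $H=3/4$ that govern weighted quadratic variations (Nourdin et al., 2010) do not appear.

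Section 2 states the results, Section 3 evaluates the constants for the classical model, and Section 4 concludes. Appendix A proves Proposition 1 and Theorem 1, Appendix B proves Proposition 2, and Appendices C and D prove Theorems 2 and 3.

## 2. Distance travelled by the mifOU process

### 2.1 Model definition and working law

Position in $\mathbb R^p$ is $\mu(t)=\mu(0)+\int_0^t v$, where $v(0)$ is deterministic and

$$dv_i=-\beta_iv_i\,dt+\sigma_i\,dW_i,\qquad \mathbb E\,W_i(t)W_j(t')=\tfrac{\rho_{ij}}2\big(|t|^{H_i+H_j}+|t'|^{H_i+H_j}-|t-t'|^{H_i+H_j}\big).$$

Here $W$ is centered Gaussian, $\beta_i\ge0$, $\sigma_i>0$, $0<H_i<1$ and $\rho_{ii}=1$. The correlations are *admissible*, meaning that the matrix

$$\Sigma_{ij}=\sigma_i\sigma_j\rho_{ij}\,\Gamma(H_i+H_j+1)\sin\{\pi(H_i+H_j)/2\}$$

is positive definite. Put $\mathbf H=(H_1,\dots,H_p)$ and $\theta=(\mathbf H,\Sigma)$. After relabelling the coordinates, set

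$$H=H_1=\min_iH_i,\qquad \Lambda=\sum_iH_i,\qquad \alpha_i=H_i+\tfrac12 .$$

A power with a vector exponent, such as $y^{\mathbf H}$ or $y^{\boldsymbol\alpha}$, is a diagonal matrix.

Positions are recorded without error at deterministic times $t_0<\dots<t_n=t_0+1$. We fix $t_0>0$, so that the velocity at the first fix is random, and write $I=[t_0,t_0+1]$. The intervals between fixes are called *cells*. A sequence of designs is *quasi-uniform* if all cell lengths lie in $[1/(Kn),K/n]$ for a fixed $K$.

Let $\bar v$ be the step function of cell averages of $v$. It generates the σ-field $\mathcal D_n$ of the observed displacements. The distance and its straight-line estimate are

$$L=\int_I|v(t)|\,dt,\qquad L_n^{\rm poly}=\int_I|\bar v(t)|\,dt .$$

The *working law* $P_\theta$ is that of the centered stationary Gaussian velocity with spectral density

$$(2\pi)^{-1}\langle\xi\rangle^{-\boldsymbol\alpha}\,\Sigma\,\langle\xi\rangle^{-\boldsymbol\alpha},\qquad \langle\xi\rangle=(1+\xi^2)^{1/2}.$$

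This is a multivariate Matérn law (Gneiting et al., 2010).

**Proposition 1.** *The law of the mifOU velocity on $I$ is equivalent to $P_\theta$, for all $\beta_i$ and $v(0)$.*

We write

$$\hat L_n(\theta)=E_\theta[L\mid\mathcal D_n],\qquad s_n^2(\theta)=\operatorname{Var}_\theta(L\mid\mathcal D_n),$$

and omit the argument at the true $\theta$. Neither quantity involves the damping parameters or the initial velocity.

### 2.2 Optimal rates

Define

$$r_n=n^{-1/2-2H},\qquad a_n=\begin{cases}n^{-(1+3H)/2},&p=1,\\ r_n\sqrt{\log n},&p=2,\\ r_n,&p\ge3.\end{cases}$$

**Theorem 1.** *Let $v$ be a mifOU velocity. There is $c>0$ such that, for all large $n$, every design and every $\mathcal D_n$-measurable $L_n'$,*

$$\mathbb E(L_n'-L)^2\ge c\,a_n^2,\qquad \mathbb E(L-L_n^{\rm poly})\ge c\,n^{-2H}.$$

*For quasi-uniform designs, $\mathbb E\big(\mathbb E[L\mid\mathcal D_n]-L\big)^2\le Ca_n^2$.*

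Thus conditional reconstruction attains the optimal order, and straight-line distance misses it by a power of $n$.

### 2.3 Stops and the conditional distribution

Let $\mathcal S=\{v(t)=0\text{ for some }t\in I\}$, and let $\rho_\delta$ be the uniform density on the ball of radius $\delta$ in $\mathbb R^p$.

**Proposition 2.** *Let $v$ be a mifOU velocity. If $\Lambda\ge1$, then $\mathbb P(\mathcal S)=0$. If $\Lambda<1$, then $\mathbb P(\mathcal S)>0$, the local time $\ell=\lim_{\delta\to0}\int_I\rho_\delta(v(t))\,dt$ exists in probability, and $\mathcal S=\{\ell>0\}$ almost surely.*

The *singular regime* is the event $\mathcal S$ when $p\le2$. The *regular regime* is the complement of $\mathcal S$ when $p=2$, and the whole sample space when $p\ge3$. In the only remaining case, $p=1$ without a stop, $L_n^{\rm poly}=L$.

Limits and bounds "in a regime" hold in probability on that event. Put $u(x)=x/|x|$, and let $A(x)=\{\mathrm{Id}-u(x)u(x)^\top\}/|x|$ be the Hessian of $|x|$.

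**Theorem 2.** *Let the designs be quasi-uniform. Let the law of $v$ on $I$ be absolutely continuous with respect to $P_\theta$, as it is for the mifOU model. In both regimes,*

$$d_{TV}\big(\operatorname{Law}(L\mid\mathcal D_n),\,N(\hat L_n,s_n^2)\big)\longrightarrow0 .$$

*The ratio $s_n/a_n$ in the singular regime, and $s_n/r_n$ in the regular regime, is bounded away from $0$ and $\infty$. For equally spaced times,*

$$\frac{s_n^2}{a_n^2}\to\gamma\,\ell\quad\text{(singular)},\qquad \frac{s_n^2}{r_n^2}\to\int_Iq\big(A(v(t))\big)\,dt\quad\text{(regular)}.$$

*The constant $\gamma>0$ and the quadratic form $q$, given in (C.7), depend only on $\theta$. For $p=2$, $\gamma=H\int_{|x|=1}q(A(x))\,dx$.*

In particular, no estimator lies within $xs_n$ of $L$ with conditional probability above $2\Phi(x)-1+o_P(1)$, where $\Phi$ is the standard normal distribution function. When $p=2$ and $H_1+H_2\ge1$, the typical error has order $r_n$, and the logarithm in Theorem 1 is due to rare tracks.

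### 2.4 Likelihood inference with unknown parameters

Let $U_n(\theta)$ and $\mathcal I_n(\theta)$ be the score and the Fisher information of the displacements under $P_\theta$. Let $\tilde\theta_n$ be the rounded moment estimator defined in Step 3 of Appendix D. Evaluating every term at $\tilde\theta_n$, set

$$L_n^*=\hat L_n+\nabla\hat L_n^\top\,\mathcal I_n^{-1}U_n,\qquad \tau_n^2=s_n^2+\nabla\hat L_n^\top\,\mathcal I_n^{-1}\nabla\hat L_n .$$

These statistics do not depend on the parametrization. For $\eta=(\eta_1,\eta_2)$, with $\eta_1\in\mathbb R^p$ and $\eta_2$ symmetric, define the local parameter

$$\theta_n(\eta)=\Big(\mathbf H+\eta_1/\sqrt n,\ \ n^{\eta_1/\sqrt n}\,(\Sigma+\eta_2/\sqrt n)\,n^{\eta_1/\sqrt n}\Big).$$

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold.*

*(i) For every event $\mathcal E\in\sigma(v(t):t\in I)$ contained in one of the two regimes,*

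$$\mathbb P\big(\{L-L_n^*\le x\tau_n\}\cap\mathcal E\big)\to\Phi(x)\,\mathbb P(\mathcal E).$$

*(ii) In both regimes, $s_n(\tilde\theta_n)/s_n\to1$. In the singular regime, $\tau_n/s_n\to1$, and both $L_n^*$ and $\hat L_n(\tilde\theta_n)$ equal $\hat L_n+o_P(s_n)$. In the regular regime, $\tau_n/s_n-1$ is positive and bounded away from $0$ and $\infty$.*

*(iii) If $p\ge2$, then for all estimators $L_n'$ and all $x>0$,*

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \inf_{|\eta|\le R}P_{\theta_n(\eta)}\big(|L-L_n'|\le x\tau_n\big)\le2\Phi(x)-1 .$$

The interval $L_n^*\pm x\tau_n$ is therefore asymptotically exact without knowledge of the regime, and it cannot be shortened. In the singular regime, ignorance of the parameters costs nothing and the plug-in interval is also exact. In the regular regime, replacing $\tau_n$ by the plug-in standard deviation gives coverage strictly below the nominal level.

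## 3. Application to the correlated velocity model

Take $p\ge2$, $H_i=1/2$, $\Sigma=\sigma^2\mathrm{Id}$ and equally spaced times. By Proposition 2 the regular regime has probability one.

Consider one standard Brownian coordinate and unit cells. The covariance $R^\circ$ of $v-\bar v$ is block diagonal, with eigenvalues $(\pi j)^{-2}$, $j\ge1$, on each cell. At frequency $\lambda$, the differences of cell averages have spectrum $(2+\cos\lambda)/3$, and their cross-spectrum with $v-\bar v$ has squared norm $(8+7\cos\lambda)/180$. The part of $R^\circ$ explained by the data thus has one nonzero eigenvalue at each frequency,

$$\nu(\lambda)=\frac{8+7\cos\lambda}{60(2+\cos\lambda)} .$$

The averages of $\nu$ and $\nu^2$ are $(7-2\sqrt3)/60$ and $(49-20\sqrt3)/3600$. Formula (C.7) gives

$$q(A)=\tfrac12\sigma^4\operatorname{tr}(A^2)\Big(\frac1{90}-\frac{49-20\sqrt3}{3600}\Big),$$

and hence

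$$n^3s_n^2\longrightarrow\frac{20\sqrt3-9}{7200}\,(p-1)\,\sigma^4\int_I\frac{dt}{|v(t)|^2}.$$

Now consider the direction $\eta=(0,\Sigma)$, which changes only the overall scale. The information in this direction is $p/2$. By (D.6), the derivative of $\hat L_n/r_n$ tends to $\frac{3+2\sqrt3}{120}(p-1)\sigma^2\int_I|v|^{-1}$. In the plane, this direction alone gives

$$\frac{\tau_n^2}{s_n^2}\ \ge\ 1+0.81\,\frac{\big(\int_I|v|^{-1}\big)^2}{\int_I|v|^{-2}}+o_P(1).$$

For a track of nearly constant speed, a nominal 95% interval of plug-in width around $L_n^*$ has limiting coverage of at most about 85%.

The horizontal mifOU fits of Ramírez-González et al. (2026) for Bats 3 and 4 have $H_1+H_2=1.58$ and $1.76$. They also belong to the regular regime.

## 4. Conclusions

The accuracy with which distance can be recovered is set by the roughest velocity coordinate, by the dimension, and by whether the animal stops. The damping parameters play no asymptotic role. Conditional reconstruction is optimal, provided that parameter uncertainty is included in the regular regime. The results concern exact positions at deterministic times in a fixed window. They do not cover measurement error, adaptive sampling, or a window that begins at a prescribed velocity.

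## Appendix A. Equivalence of laws and optimal rates

Constants $c,C$ do not depend on $n$ and are locally uniform in $\theta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ pairing and norm in time, $\|\cdot\|_{(k)}$ for the $L^k(\mathbb P)$ norm, and $\mathbb H^\alpha$ for the Sobolev space. The Cameron–Martin space of $P_\theta$ on the line is

$$\mathcal H=\bigoplus_i\mathbb H^{\alpha_i}(\mathbb R),\qquad \|h\|_{\mathcal H}=\|\Sigma^{-1/2}\langle D\rangle^{\boldsymbol\alpha}h\|_2 .$$

On $I$ it is the space $\mathcal H(I)$ of restrictions. Standard facts on Gaussian measures are taken from Bogachev (1998).

**Proof of Proposition 1.** The spectral representation of $W$ (Amblard et al., 2013, Theorem 7) lets us use one white noise $Z$ for

$$\sigma W(t)=\int(e^{it\xi}-1)|\xi|^{-\boldsymbol\alpha}\Sigma^{1/2}Z(d\xi),\qquad v^\circ(t)=\int e^{it\xi}\langle\xi\rangle^{-\boldsymbol\alpha}\Sigma^{1/2}Z(d\xi),$$

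where $v^\circ$ has law $P_\theta$. For $j=1,2$, the functions $\xi^j(|\xi|^{-\alpha_i}-\langle\xi\rangle^{-\alpha_i})$ are square integrable, so $\sigma W-v^\circ\in\mathbb H^2(I)$. Also, $v_i-\sigma_iW_i=v_i(0)-\beta_i\int_0^tv_i$ belongs to $C^{1+y}$ for every $y<H_i$, and hence to $\mathbb H^{\alpha_i}(I)$.

Thus $v-v^\circ$ is a Gaussian element of $\mathcal H(I)$. Its mean lies in $\mathcal H(I)$, and its centered part is a Hilbert–Schmidt image of $Z$. If $T$ maps the noise to $v-\mathbb Ev$, it follows that $TT^*-\mathrm{Id}$ is Hilbert–Schmidt on $\mathcal H(I)$.

The range of $T$ contains every smooth $h$. Indeed, extend $h$ to vanish near $0$ and use the smooth driver $h+\beta\int_0^th$. So $TT^*$ is injective, and therefore invertible. The Feldman–Hájek theorem gives equivalence. $\square$

In particular, the two covariance forms are comparable. The following five tools therefore hold under both laws.

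**Bumps.** Let $B\in C_c^\infty(0,1)$, and let $B_k$ be its affine copies on disjoint intervals with lengths of order $\varepsilon\le1$. Interpolation between $\alpha=0$ and $\alpha=2$ gives

$$\Big\|\sum x_kB_k\Big\|_{\mathbb H^\alpha}^2\le C\varepsilon^{1-2\alpha}\sum x_k^2. \tag{A.1}$$

Since $\operatorname{Var}\langle\psi,v\rangle\asymp\sup_{\|h\|_{\mathcal H}\le1}\langle\psi,h\rangle^2$, we can write, on an enlarged probability space,

$$v=w+c\sum_k\varepsilon^{\mathbf H}\zeta_kB_k. \tag{A.2}$$

Here the $\zeta_k$ are independent standard Gaussian vectors, independent of the Gaussian process $w$. A single bump shows that $v(t)$ is uniformly nondegenerate on $I$, and that $\det\operatorname{cov}(v(t),v(t'))\ge c|t-t'|^{2\Lambda}$.

**Conditioning.** Let $X$ be a Gaussian vector with nonsingular covariance $\Gamma$. Let $N$ be a seminorm of an element jointly Gaussian with $X$, with $\mathbb EN\le C$. Regression on $X$ gives $N\le N_0+C|\Gamma^{-1/2}(X-\mathbb EX)|$, where $N_0$ is independent of $X$ and has bounded moments. Hence, for $f\ge0$,

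$$\mathbb E\big[(1+N)^kf(X)\big]\le C_k(\det\Gamma)^{-1/2}\int f. \tag{A.3}$$

**Kriging error.** Write $v=m+e$, with $m=\mathbb E[v\mid\mathcal D_n]$ and $e$ independent of $\mathcal D_n$. Let $C_n$ be the covariance operator of $e$ on $L^2(I)$. It annihilates step functions, meaning functions constant on cells. Under $P_\theta$,

$$\|C_n^{1/2}\psi\|_2=\sup\{\langle\psi,h\rangle:h\in\mathcal H_n,\ \|h\|_{\mathcal H}\le1\},$$

where $\mathcal H_n$ consists of the elements of $\mathcal H$ with zero cell averages.

For a quasi-uniform design, let $\Pi h$ be, on each cell, the affine function that matches the averages of $h$ on that cell and on a neighbour. Then $\mathrm{Id}-\Pi$ is bounded on $L^2$, and it has norm $O(n^{-2})$ from $\mathbb H^2$ to $L^2$. By interpolation,

$$\|h_i\|_{L^2(I)}\le Cn^{-\alpha_i}\|h\|_{\mathcal H}\quad(h\in\mathcal H_n),\qquad \|C_n\|\le Cn^{-1-2H}. \tag{A.4}$$

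Also $|C_n(t,t')|\le Cn^{-2H}$, because $\mathbb E|e(t)|^2\le\mathbb E|v(t)-\bar v(t)|^2$.

**Heading.** Put $\varphi=u(v)-u(\bar v)$ and $b_n=n^{1+2H}a_n^2$. Thus $b_n$ equals $n^{-H}$, $n^{-2H}\log n$ or $n^{-2H}$ according as $p=1$, $p=2$ or $p\ge3$. We have

$$|u(x+y)-u(x)|\le2\min(1,|y|/|x|)\le2\,\frac{1+|y|}{1+|x|}. \tag{A.5}$$

Apply this with $x=n^Hv(t)$, and use (A.3) on $\{|v(t)|\le1\}$. For any $N$ as above,

$$\mathbb E|\varphi(t)|^2\le Cb_n,\qquad \mathbb E\big[N|\varphi(t)|\big]\le Cn^{-H}. \tag{A.6}$$

When $p=1$, the second bound uses $|\varphi|\le|\varphi|^2$.

**Stein's identity.** Let $e'$ be an independent copy of $e$. For $0\le z\le1$ put

$$v^z=m+ze+\sqrt{1-z^2}\,e',\qquad \varphi^z=u(v^z)-u(\bar v),\qquad G_n=\int_0^1\langle\varphi,C_n\varphi^z\rangle\,dz .$$

Each $v^z$ has the same law and the same cell averages as $v$. The functional $L$ is Lipschitz on $L^2(I)$, with gradient $u(v)$. The Gaussian covariance identity states that

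$$\mathbb E\big[(L-\mathbb E[L|\mathcal D_n])f(L)\,\big|\,\mathcal D_n\big]=\mathbb E\big[f'(L)G_n\,\big|\,\mathcal D_n\big]$$

for $f\in C^1$ with bounded derivative. Together with Stein's lemma (Nourdin and Peccati, 2012, Chapters 3 and 5), it gives

$$\operatorname{Var}(L|\mathcal D_n)=\mathbb E[G_n|\mathcal D_n],\qquad d_n\le\frac{2\,\mathbb E\big[\,|G_n-\operatorname{Var}(L|\mathcal D_n)|\ \big|\ \mathcal D_n\big]}{\operatorname{Var}(L|\mathcal D_n)}. \tag{A.7}$$

Here $d_n$ is the total variation distance between the conditional law of $L$ and the normal law with the same mean and variance.

**Proof of Theorem 1.** By (A.4), (A.6) and (A.7),

$$\mathbb E\operatorname{Var}(L|\mathcal D_n)\le\|C_n\|\,\mathbb E\|\varphi\|_2^2\le Ca_n^2 .$$

For the lower bounds, cut $I$ into $2n$ intervals of length $\varepsilon=1/(2n)$. At least $n$ of them, denoted $J_k$, have no fix in their interior. Use (A.2) on these intervals, with $\int B=0$ and with scalar $\zeta_k$ in the first coordinate only. The data are then a function of $w$. Given $w$, the variables $L_k(\zeta_k)=\int_{J_k}|v|$ are independent, so

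$$\mathbb E(L_n'-L)^2\ge\sum_k\mathbb E\operatorname{Var}(L_k\mid w).$$

Let $x$ be the common value of $w$ and $v$ at the left end of $J_k$. Its density is bounded below on the unit ball. Given $x$ in that ball, the regression bound preceding (A.3) shows that $\sup_{J_k}|w-x|\le K_0\varepsilon^H$ with probability at least $1/2$, for a fixed $K_0$. We work on this event.

If $p=1$ and $|x|\le\varepsilon^H$, then $\varepsilon^{-1-H}L_k(\zeta)$ is within $K_0+1$ of $c'|\zeta|$ for a constant $c'>0$. Hence $\operatorname{Var}(L_k|w)\ge c\varepsilon^{2+2H}$.

If $p\ge2$, take $K_1\varepsilon^H\le|x|\le1$ and $|x_1|\le|x|/2$, with $K_1$ large. Then $L_k''(\zeta)\ge c\varepsilon^{1+2H}/|x|$ for $|\zeta|\le1$. Hence $\operatorname{Var}(L_k|w)\ge c\varepsilon^{2+4H}/|x|^2$.

In each case, integration over $x$ gives

$$\mathbb E\operatorname{Var}(L_k\mid w)\ge ca_n^2/n, \tag{A.8}$$

which proves the first lower bound.

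Finally, $\int_I|w|\ge L_n^{\rm poly}$, and each $L_k$ is convex. The same estimates give $\mathbb E[L_k(\zeta_k)-L_k(0)]\ge c\varepsilon^{1+2H}$. Summing over $k$ proves the second lower bound. $\square$

## Appendix B. Stops and local time

**Proof of Proposition 2.** By Proposition 1 we may use any mifOU law with parameter $\theta$, or $P_\theta$.

*The case $\Lambda\ge1$.* We adapt Lévy's argument for planar Brownian motion (Mörters and Peres, 2010, Chapter 2). Let $V_j$ be the volume of $W([j,j+1])$. These variables are integrable and identically distributed, and the volume of $W([0,k])$ has mean $k^\Lambda\,\mathbb EV_0$. If $\Lambda>1$, subadditivity forces $\mathbb EV_0=0$.

If $\Lambda=1$, it forces the images of distinct unit intervals to overlap in null sets. For $k\ge j+2$, a smooth Cameron–Martin shift translates $W([k,k+1])$ by any given $x$ and leaves $W([j,j+1])$ unchanged. The translated overlap is therefore also null almost surely. Integration over $x$ gives $V_jV_k=0$. At most two of the $V_j$ are positive, so again $V_0=0$ almost surely.

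Hence $\mathbb P(x\in W(I))=0$ for almost every $x$. A shift that is constant on $I$ gives the same for $x=0$.

*The case $\Lambda<1$.* Work under $P_\theta$. Let $\mathsf p$ be the density of $v(t)$, and $\mathsf p_{t,t'}$ that of $(v(t),v(t'))$. Since $\mathsf p_{t,t'}\le C|t-t'|^{-\Lambda}$, dominated convergence shows that

$$\ell(f)=\lim_{\delta\to0}\int_If(t)\rho_\delta(v(t))\,dt$$

exists in $L^2$, uniformly over $|f|\le1$. Moreover,

$$\mathbb E\,\ell(f)=\mathsf p(0)\int f,\qquad \mathbb E\,\ell(f)^2=\iint f(t)f(t')\,\mathsf p_{t,t'}(0,0)\,dt\,dt'. \tag{B.1}$$

Clearly $\ell=\ell(1)$ vanishes off $\mathcal S$, so $\mathbb P(\mathcal S)>0$. It remains to show that $\ell>0$ on $\mathcal S$.

Let $\mathcal F_t$ be the natural filtration, and fix a large $R$. Call $J=[t,t+\varepsilon]$ *ready* if $|\varepsilon^{-\mathbf H}\mathbb E[v\mid\mathcal F_t]|\le R$ on $J$. On the second half of $J$, the conditional covariance of $\varepsilon^{-\mathbf H}v$ is bounded above by the variance of increments, and below by (A.2). Conditional pair densities there are at most $C\varepsilon^{-\Lambda}|t'-t''|^{-\Lambda}$, also by (A.2).

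If $J$ is ready, the local time of this half therefore has conditional mean at least $c_R\varepsilon^{1-\Lambda}$, and conditional second moment at most $C\varepsilon^{2-2\Lambda}$. By the Cauchy–Schwarz inequality,

$$\mathbb P\big(\ell(1_J)>0\mid\mathcal F_t\big)\ge c_R'>0\quad\text{when $J$ is ready}. \tag{B.2}$$

Put

$$O_j(t)=\sup_{0\le y\le2^{1-j}}\big|2^{j\mathbf H}\{v(t+y)-v(t)\}\big| .$$

The seminorm $(\sum_{j=1}^kO_j(t)^2)^{1/2}$ has mean at most $C\sqrt k$. On $\mathcal H$ it is at most $C\|h\|_{\mathcal H}$, by the Besov embedding $\mathbb H^{H_i+1/2}\subset B^{H_i}_{\infty,2}$. Gaussian concentration and a union bound give a constant $K_0$ such that, with probability tending to one as $k\to\infty$,

$$\sum_{j\le k}O_j(t)^2\le K_0^2k/4\quad\text{for all }t\in I\cap4^{-k}\mathbb Z .$$

At each such $t$, at least $k/4$ indices $j\in(k/2,k]$ then have $O_j(t)\le K_0$.

Let $T$ be the first grid point in $[t_0,t_0+1-2^{1-k/2}]$ at which $|v_i|\le2^{-kH_i}$ for all $i$. Almost surely on $\mathcal S$, it exists for all large $k$. This is because $v$ does not vanish at the ends of $I$, and $v_i$ is Hölder continuous of some order above $H_i/2$.

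Consider the adjacent intervals $J_j=[T+2^{-j},T+2^{1-j}]$, $k/2<j\le k$. If $O_j(T)\le K_0$, then $|2^{j\mathbf H}v|\le K_0+\sqrt p$ on $J_j$. If $J_j$ is not ready, this has conditional probability at most $\epsilon_R=C/(R-K_0-\sqrt p)$, since the supremum of the normalized prediction error has bounded mean.

By Markov's inequality, at least $k/8$ of the $J_j$ are ready on $\mathcal S$, except with probability $8\epsilon_R+o(1)$. Applying (B.2) to the intervals in chronological order,

$$\mathbb P(\mathcal S,\ \ell=0)\le8\epsilon_R+(1-c_R')^{k/8}+o(1).$$

Let $k\to\infty$ and then $R\to\infty$. $\square$

## Appendix C. The conditional limit theorem

Let $\kappa_M(y)=(1-|y|/M)_+$, and let $C_n^M$ have kernel $\kappa_M(n(t-t'))\,C_n(t,t')$.

**Lemma 4.** *Under $P_\theta$ there are numbers $\varepsilon_M\to0$ such that, for every compact interval $J$ in the interior of $I$,*

$$\limsup_n\ n^{1+2H}\,\|1_J(C_n-C_n^M)1_J\|\le\varepsilon_M .$$

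**Proof.** Extend the design to the line with spacing $1/n$. Define $\mathcal H_n^\infty$ and $C_n^\infty$ using all its cells. Then $C_n^\infty\le C_n$ on $L^2(I)$, and (A.4) holds on the line. We first show that

$$n^{1+2H}\|1_J(C_n-C_n^\infty)1_J\|\to0. \tag{C.1}$$

Let $\psi_n$ be unit vectors supported in $J$, and let $h_n\in\mathcal H_n$ attain the supremum defining $\|C_n^{1/2}\psi_n\|_2$. Each $h_n$ is orthogonal to the elements of $\mathcal H$ that vanish on $I$. By (A.4), every weak limit vanishes on $I$. So $h_n\to0$ weakly.

Take a smooth $\chi$ with $1_J\le\chi\le1_I$. The operator $[\langle D\rangle^\alpha,\chi]\langle D\rangle^{-\alpha}$ is Hilbert–Schmidt, because its Fourier kernel is at most $C|\hat\chi(\xi-\xi')|\langle\xi-\xi'\rangle^2\langle\xi'\rangle^{-1}$. Hence $\|\chi h_n\|_{\mathcal H}\le1+o(1)$.

Remove the cell averages of $\chi h_n$ with bumps. Since $\chi$ varies by $O(1/n)$ on a cell, (A.1) and (A.4) show that this correction has $\mathcal H$-norm $O(1/n)$ and $L^2$-norm $O(n^{-3/2-H})$. The corrected function lies in $\mathcal H_n^\infty$, so

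$$\|C_n^{1/2}\psi_n\|_2\le(1+o(1))\,\|(C_n^\infty)^{1/2}\psi_n\|_2+O(n^{-3/2-H}).$$

This proves (C.1).

Next let $h$ lie in the complexified unit ball of $\mathcal H_n^\infty$, and let $|\lambda|\le1$. We have

$$|\langle\xi+n\lambda\rangle^{\alpha_i}-\langle\xi\rangle^{\alpha_i}|\le C|\lambda|^{1/2}\big(n^{\alpha_i}+\langle\xi\rangle^{\alpha_i}\big).$$

With (A.4), this gives $\|e^{in\lambda t}h\|_{\mathcal H}\le1+C|\lambda|^{1/2}$. Removing the cell averages now costs $O(|\lambda|)$ in $\mathcal H$ and $O(|\lambda|n^{-1/2-H})$ in $L^2$. The supremum formula, used for $\pm\lambda$, yields

$$n^{1+2H}\big\|e^{in\lambda t}C_n^\infty e^{-in\lambda t}-C_n^\infty\big\|\le C\min(1,|\lambda|^{1/2}).$$

Multiplying a kernel by $\kappa_M$ averages these conjugates against the Fejér probability density, which concentrates at $0$ as $M\to\infty$. This proves the claim for $C_n^\infty$. The averaging is a contraction, so (C.1) transfers the claim to $C_n$. $\square$

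**Proof of Theorem 2.**

*Step 1: reduction to $P_\theta$.* Since $\bar v\to v$ uniformly, $\mathbb E[X|\mathcal D_n]\to X$ in $L^1$ for every integrable functional $X$ of the path on $I$. Let $X$ be the density of the true law with respect to $P_\theta$. The expected total variation distance between the two conditional laws is $\frac12E_\theta|X-E_\theta[X|\mathcal D_n]|$, which tends to $0$. This is the merging argument of Blackwell and Dubins (1962). We therefore work under $P_\theta$.

*Step 2: localization.* We also need the functionals $\int_IF(v)$, where $F$ has a bounded, uniformly continuous Hessian. For these, $u$ and $A$ denote $\nabla F$ and $\nabla^2F$, and $\mathbb E|\varphi(t)|^2\le C\|A\|_\infty^2n^{-2H}$. Put $c_n=r_n$ in this case, and $c_n=a_n$ when $F=|\cdot|$. Define

$$\Psi_{n,t}=n^{1+2H}\int_0^1\!\!\int_I\varphi(t)^\top C_n^M(t,t')\,\varphi^z(t')\,dt'\,dz .$$

Lemma 4, (A.4) and (A.6) give

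$$\limsup_n c_n^{-2}\,\mathbb E\Big|G_n-n^{-1-2H}\!\int_J\Psi_{n,t}\,dt\Big|\le C\big(\varepsilon_M+|I\setminus J|^{1/2}\big). \tag{C.2}$$

Likewise, let $J'\subset J$ be an interval and $J_n'$ the union of the cells inside it. Then

$$\limsup_n c_n^{-2}\Big|\,\mathbb E\operatorname{Var}\Big(\int_{J_n'}F(v)\,\Big|\,\mathcal D_n\Big)-n^{-1-2H}\!\int_{J'}\mathbb E\Psi_{n,t}\,dt\Big|\le C\varepsilon_M|J'|. \tag{C.3}$$

*Step 3: asymptotic independence.* For $t\in J$, define

$$Y_{n,t}(y)=n^H\big(v(t+y/n)-v(t),\ e(t+y/n),\ e'(t+y/n)\big),\qquad |y|\le M+K .$$

These Gaussian processes have bounded variance, and their increments have variance $O(|y-y'|^{2H})$. They are therefore tight in the supremum norm, with bounded moments. The variable $\Psi_{n,t}$ is a function of $v(t)$ and $Y_{n,t}$.

Fix $t\ne t'$ in the interior of $J$. We claim that all covariances between $Y_{n,t}$, $Y_{n,t'}$ and $(v(t),v(t'))$ tend to $0$ uniformly.

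- The normalized increments tend weakly to $0$ in $L^2(\mathbb P)$, as testing against smooth linear functionals shows. By Step 1, so do the values of $n^He$.
- Increments near $t$ and near $t'$ decorrelate, because the covariance of $v$ is smooth off the diagonal.
- The remaining covariances are values or differences of $n^{2H}C_n(t+y/n,t'+y'/n)$. By Lemma 4 this kernel tends to $0$ in operator norm. By equicontinuity it tends to $0$ uniformly.

Consequently, given $(v(t),v(t'))=(x,x')$, the pair $(Y_{n,t},Y_{n,t'})$ can be coupled to an independent pair with the unconditional marginals, with an error tending to $0$ in every $L^k$. The values $(x,x')$ enter only through a linear shift with vanishing coefficients. One coupling therefore serves for all $(x,x')$ in a bounded set.

*Step 4: the singular law of large numbers.* Let $F=|\cdot|$, $p\le2$ and $\Lambda<1$. By homogeneity, $\Psi_{n,t}=\Psi_{n,t}(n^Hv(t),Y_{n,t})$. By (A.5),

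$$|\Psi_{n,t}(x,Y)|\le C_M(1+\|Y\|_\infty)^2(1+|x|)^{-2}. \tag{C.4}$$

We also have

$$b_n^{-1}\!\int_{|x|\le1}\ \sup_{\|Y'-Y\|_\infty\le\epsilon}\big|\Psi_{n,t}(n^Hx,Y')-\Psi_{n,t}(n^Hx,Y)\big|\,dx\le C_M\,\epsilon\,(1+\|Y\|_\infty+\epsilon). \tag{C.5}$$

Indeed, each term $u(x+y)$ changes by at most $2\cdot1\{|x+y|\le C\epsilon\}$ if $p=1$, and by at most $C\epsilon/|x+y|$ if $p=2$. The other factor is controlled by (A.5). In the plane, $\int_{|x|\le n^H}|x+y|^{-1}(1+|x|)^{-1}dx\le C\log n$ uniformly in $y$.

With $\delta_n=1/\log n$, put

$$X_n(t)=b_n^{-1}\Psi_{n,t}\,1\{|v(t)|\le\delta_n\},\qquad \gamma_n(t)=b_n^{-1}\!\int_{|x|\le\delta_n}\!\mathbb E\,\Psi_{n,t}(n^Hx,Y_{n,t})\,dx .$$

By (C.4) and (A.3), $|\gamma_n|\le C_M$, and the indicator changes $b_n^{-1}\Psi_{n,t}$ by $o(1)$ in $L^1$. Condition on $(v(t),v(t'))$, and apply Step 3 with (C.4) and (C.5). For $t\neq t'$ this gives

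$$\mathbb E\,X_n(t)X_n(t')=\gamma_n(t)\gamma_n(t')\,\mathsf p_{t,t'}(0,0)+o(1).$$

The same holds if either factor, or both, is replaced by $\gamma_n\rho_{\delta_n}(v)$. By (A.3), all these expectations are at most $C_M|t-t'|^{-\Lambda}$ in absolute value. Dominated convergence gives

$$\int_JX_n(t)\,dt-\ell(\gamma_n1_J)\to0\quad\text{in }L^2 .$$

Any subsequence has a further subsequence along which $\gamma_n\to\gamma^M$ weak-$*$, for every integer $M$ and an exhausting sequence of intervals $J$. The kernel in (B.1) is integrable, so $\ell(\gamma_n1_J)\to\ell(\gamma^M1_J)$ in $L^2$. By (C.2), $G_n/a_n^2$ is then Cauchy in $L^1$. Call its limit $V$.

The proof of Theorem 1, applied to the cells in $J'$, puts the expected variance in (C.3) between $ca_n^2|J'|$ and $Ca_n^2|J'|$. Since $J'$ is arbitrary, $c\le\gamma^M\le C$ almost everywhere for large $M$. Hence $c\ell\le V\le C\ell$.

*Step 5: the regular law of large numbers.* Let $F=|\cdot|$ with $p\ge3$, or let $F$ have a bounded, uniformly continuous Hessian. Uniformly in $|t-t'|\le M/n$ and in $z$,

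$$\big\|n^H\varphi^z(t')-A(v(t))\,n^H(v^z-\bar v)(t')\big\|_{(k)}\to0. \tag{C.6}$$

Taylor's formula gives convergence in probability. For $F=|\cdot|$, (A.5) gives uniform integrability for every $k<p$. For a bounded Hessian, every $k$ is allowed.

Taking $k=2$, we may replace $n^{2H}\Psi_{n,t}$ in $L^1$ by a quadratic form in $A(v(t))$ whose coefficients are quadratic in $Y_{n,t}$. Let $q_{n,t}$ be the form with the expected coefficients.

If $A$ is bounded and continuous, Step 3 shows that the centered terms at two distinct times have a product with vanishing expectation. For $F=|\cdot|$ we first truncate $A$, using $\mathbb E|A(v(t))|^k<\infty$ for some $k>2$. Therefore

$$\int_J\big\{n^{2H}\Psi_{n,t}-q_{n,t}(A(v(t)))\big\}\,dt\to0\quad\text{in }L^1 .$$

Pass to weak-$*$ limits $q_t^M$ as in Step 4. By (C.2), $G_n/r_n^2$ converges in $L^1$ to some $V$.

Now take $F(x)=\frac12x^\top Ax$ with $A$ constant. In the bump argument of Theorem 1, each cell contributes a quadratic in $\zeta_k$ with leading coefficient of order $A_{11}n^{-1-2H}$. Hence (C.3) gives

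$$cA_{11}^2-C\varepsilon_M|A|^2\le q_t^M(A)\le C|A|^2\quad\text{for almost every }t .$$

It follows that $c\int_IA_{11}(v)^2\le V\le C\int_I|A(v)|^2$. For the Euclidean norm and $p\ge2$, $A_{11}(v(t))>0$ for almost every $t$.

*Step 6: conclusion.* If $G_n/c_n^2\to V$ in $L^1$, Step 1 gives $s_n^2/c_n^2\to V$ in $L^1$. Then (A.7) gives $d_n\to0$ on $\{V>0\}$. With Proposition 2, this settles the singular regime and the case $p\ge3$.

For $p=2$ off $\mathcal S$, choose a smooth $F$ equal to $|x|$ on $\{|x|\ge\delta\}$. We have $\mathbb E\sup|e|\le\mathbb E\sup|v-\bar v|\to0$, so Gaussian concentration gives $\mathbb P(\sup|e|>\delta)\le Ce^{-cn^{2H}}$.

On the data event $\{\min|m|>2\delta\}$, the variables $G_n$ for $F$ and for $|\cdot|$ thus differ by $o(r_n^2)$ in conditional mean. That event holds with probability tending to one on $\{\min|v|>3\delta\}$. Apply Step 5 to $F$, and let $\delta\to0$.

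Every subsequence has a further subsequence with these properties. This proves the assertions for quasi-uniform designs.

*Step 7: equally spaced times.* Rescale time by $n$ and velocity by $n^{\mathbf H}$. The norm of $\mathcal H_n^\infty$ becomes $\|\Sigma^{-1/2}(n^{-2}+|D|^2)^{\boldsymbol\alpha/2}h\|_2$, on functions with zero averages over unit cells. By (A.4), its ratio to $\|\Sigma^{-1/2}|D|^{\boldsymbol\alpha}h\|_2$ tends to $1$ uniformly.

Let $C^\circ$ be the covariance kernel associated with the latter norm. Let $R^\circ$ be the covariance of $\sigma W$ minus its unit-cell averages. In both, set to zero the rows and columns with $H_i>H$.

By (C.1) and equicontinuity, the rescaled kernel $n^{2H}C_n$ converges locally uniformly to $C^\circ$ in the interior of $I$. The law of $Y_{n,t}$ then asymptotically depends only on the position of $t$ within its cell. So the weak-$*$ limits $q_t^M$ depend neither on $t$ nor on the subsequence.

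The rescaled covariance between $v^z-\bar v$ and $v-\bar v$ tends to $R^\circ-(1-z)C^\circ$. Integrating over $z$ gives

$$q(A)=\lim_{M\to\infty}\int_0^1\!\!\int_{\mathbb R}\kappa_M(y-y')\operatorname{tr}\Big[A\,C^\circ(y,y')\,A\,\big\{R^\circ-\tfrac12C^\circ\big\}(y',y)\Big]dy'\,dy. \tag{C.7}$$

The limit in $M$ exists by (C.3).

For $p=1$, (C.4) and (C.5) show in the same way that $\gamma^M$ is a constant independent of the subsequence, and $\gamma=\lim_M\gamma^M$. For $p=2$, use

$$|u(x+y)-u(x)-A(x)y|\le C|y|^2/|x|^2 .$$

It gives $\mathbb E\Psi_{n,t}(x,Y_{n,t})=q_{n,t}(A(x))+O(|x|^{-3})$ for $|x|\ge1$. Integration over $1\le|x|\le n^H\delta_n$ gives the stated value of $\gamma$. $\square$

## Appendix D. Unknown parameters

**Proof of Theorem 3.** Assertions (i) and (ii) are preserved under an absolutely continuous change of law, so we work under $P_\theta$. We index quantities by $\eta$ and write $\partial$ for a derivative in $\eta$. All bounds are uniform over bounded sets of $\eta$.

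For jointly Gaussian centered elements $X,Y$ of a Hilbert space, Wick's formula gives

$$\operatorname{Var}\langle X,Y\rangle\le2\,\|\operatorname{cov}X\|\,\operatorname{tr}\operatorname{cov}Y. \tag{D.1}$$

*Step 1: derivatives of covariances.* Put $\omega_n(\xi)=1+|\log(\langle\xi\rangle/n)|$. For a vector $\psi$ of finite measures on $I$, let

$$|\psi|_j^2=\sum_i\int\omega_n^{2j}\langle\xi\rangle^{-2\alpha_i}|\hat\psi_i|^2\,d\xi,$$

with the exponents $\alpha_i$ of $\theta_n(\eta)$. Then $|\psi|_0^2\asymp\operatorname{Var}_\eta\langle\psi,v\rangle$. Differentiating the spectral density gives, for fixed $\psi,\psi'$,

$$\big|\partial^{j+j'}\operatorname{cov}_\eta(\langle\psi,v\rangle,\langle\psi',v\rangle)\big|\le Cn^{-(j+j')/2}\,|\psi|_j\,|\psi'|_{j'}. \tag{D.2}$$

Test a scalar step function $f$ against bumps with the same cell averages. By (A.1), for every $\phi\in L^2(I)$,

$$\|f\|_2\le C\big(\|\phi\|_2+n^\alpha\|\phi-f\|_{\mathbb H^{-\alpha}}\big). \tag{D.3}$$

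On $|\xi|\le n$ we have $\omega_n\le C\log n$. On $|\xi|>n$ we have $\omega_n^{2j}\langle\xi\rangle^{-2\alpha}\le Cn^{-2\alpha}$. For a step function $f$, frequencies above $n$ therefore contribute at most $C|f|_0$ to $|f|_j$, and $|f|_j\le C(\log n)^j|f|_0$.

Write a coordinate of $e(t)$ as $\langle\psi_t,v\rangle$. Then $\psi_t$ is a point mass minus its cell average, minus a step function $f_t$ with $|f_t|_0\le Cn^{-H}$. Frequencies above $n$ thus contribute $O(n^{-H})$ to $|\psi_t|_j$, and $|\psi_t|_j\le Cn^{-H}(\log n)^j$.

The logarithms disappear on average. Let $(f_l)$ be a basis of the step functions that is orthonormal for the covariance. We claim that

$$\sum_l|f_l|_1^2\le Cn,\qquad \int_I|\psi_t|_1^2\,dt\le Cn^{-2H}. \tag{D.4}$$

Only frequencies $|\xi|\le n$ remain to be treated. Take $\chi\in C_c^\infty$ equal to $1$ on $I$, and let $h_\xi$ be $\langle\xi\rangle^{-\alpha_i}\chi(t)e^{-i\xi t}$ in coordinate $i$. It has bounded $\mathcal H$-norm, and $\langle\psi,h_\xi\rangle=\langle\xi\rangle^{-\alpha_i}\hat\psi_i(\xi)$.

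Bessel's inequality gives $\sum_l|\langle f_l,h_\xi\rangle|^2\le C$. The function $t\mapsto\langle\psi_t,h_\xi\rangle$ is a coordinate of the projection of $h_\xi$ onto $\mathcal H_n$, so its squared $L^2(I)$-norm is at most $Cn^{-1-2H}$. Since $\int_{-n}^n\omega_n^2\le Cn$, (D.4) follows.

Differentiate the normal equations $\operatorname{cov}_\eta(\langle\psi_t,v\rangle,\langle f,v\rangle)=0$ once and twice, and apply (D.2). Writing $C_\eta$ for $C_n$ at $\theta_n(\eta)$, we obtain

$$\begin{aligned}\|\partial m(t)\|_{(2)}&\le Cn^{-1/2}|\psi_t|_1,&\qquad|\partial C_\eta(t,t)|&\le Cn^{-1/2}|\psi_t|_1^2,\\ \|\partial^2m(t)\|_{(2)}&\le Cn^{-1-H}\log^2n,&|\partial^2C_\eta(t,t)|&\le Cn^{-1-2H}\log^2n,\end{aligned} \tag{D.5}$$

where the right sides are summed over coordinates.

Similarly, write $\langle\phi,e\rangle=\langle\psi_\phi,v\rangle$. Then $|\langle\phi,\partial C_\eta\phi\rangle|\le Cn^{-1/2}|\psi_\phi|_1^2$. By (D.4), $\partial C_\eta$ has trace norm $O(n^{-1/2-2H})$. By (D.3) and (A.4), it has operator norm $O(n^{-3/2-2H}\log^2n)$.

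*Step 2: the likelihood.* Let $\Gamma_\eta$ be the covariance matrix of the data. By Step 1, $\Gamma^{-1/2}(\partial\Gamma)\Gamma^{-1/2}$ has bounded Hilbert–Schmidt norm and operator norm $O(n^{-1/2}\log n)$. The corresponding matrix for $\partial^2\Gamma$ has Hilbert–Schmidt norm $O(n^{-1/2}\log^2n)$.

In particular, $\Gamma_\eta=(1+o(1))\Gamma_0$ as quadratic forms. The matrix $\Gamma_0^{-1/2}\Gamma_\eta\Gamma_0^{-1/2}-\mathrm{Id}$ is linear in $\eta$ up to $o(1)$ in Hilbert–Schmidt norm. Put $U=U_n(0)$ and $\mathcal I=\mathcal I_n(0)$, so that $\mathcal I\le C$. Expanding the Gaussian likelihood and score gives

$$\log\frac{dP_\eta}{dP_0}\Big|_{\mathcal D_n}=\eta^\top U-\tfrac12\eta^\top\mathcal I\eta+o_P(1),\qquad U_n(\eta)=U-\mathcal I\eta+o_P(1),\qquad \mathcal I_n(\eta)=\mathcal I+o(1).$$

The components of $U$ are centered Gaussian quadratic forms whose operator norms vanish. Hence $U$ is asymptotically $N(0,\mathcal I)$. It is also asymptotically independent of $v$, because deleting finitely many fixed Gaussian coordinates changes it by $o(1)$ in $L^2$. The laws of the data under $\eta$ and under $0$ are mutually contiguous.

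*Step 3: the preliminary estimator.* Let $\phi_k$ be a scalar step function on three consecutive cells, orthogonal to affine functions and of unit $L^1$-norm. Let $S$ be the average over $k$ of the matrices $(\int\phi_kv)(\int\phi_kv)^\top$. Define $S'$ in the same way after keeping only every $R_0$-th fix.

Then $E_\theta S_{ij}=\Sigma_{ij}k_n(H_i+H_j)$, where $k_n(x)$ is the average of $(2\pi)^{-1}\int|\hat\phi_k|^2\langle\xi\rangle^{-1-x}d\xi$. The bound $|\hat\phi_k|\le C\min(\xi^2/n^2,\,n/|\xi|)$ and (D.3) give, uniformly on $[0,2]$,

$$k_n(x)\asymp n^{-x},\qquad \frac{d}{dx}\log k_n(x)=-\log n+O(1).$$

The function $\tilde k_n$ belonging to $S'$ satisfies the same estimates with $n/R_0$ in place of $n$. Fix $R_0$, depending only on $K$, so that $\log(\tilde k_n/k_n)$ has derivative at least $1$.

Interpolation gives $\sum_k\langle\phi_k,h\rangle^2\le Cn^{1-2\alpha}\|h\|_{\mathbb H^\alpha}^2$ for $0\le\alpha\le2$. By (D.1), $n^{H_i+H_j}S_{ij}$ and $n^{2H_i}S_{ii}'$ have variance $O(1/n)$. Solve

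$$\frac{S_{ii}'}{S_{ii}}=\frac{\tilde k_n(2H_i)}{k_n(2H_i)},\qquad S_{ij}=\Sigma_{ij}\,k_n(H_i+H_j).$$

Then round $H_i$, $\log(n^{-2H_i}\Sigma_{ii})$ and $\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$, $i<j$, to multiples of $n^{-1/2}$. This defines $\tilde\theta_n$. If there is no admissible solution, use any fixed value.

The estimates above give $\tilde\theta_n=\theta_n(\tilde\eta)$ with $\tilde\eta=O_P(1)$. A bounded set contains a bounded number of possible values of $\tilde\eta$. Hence statements in probability for all deterministic bounded sequences $\eta$ also hold at $\tilde\eta$. This is Le Cam's discretization (van der Vaart, 1998, Section 5.7).

Multiplied by $\sqrt n$, the normalized statistics have bounded covariance, and the Jacobian of their mean in $\eta$ has a bounded inverse. The Cramér–Rao inequality gives $\mathcal I\ge c\,\mathrm{Id}$.

*Step 4: the conditional mean.* Draw the data from $P_0$, and put $v_\eta=m_\eta+e_\eta$ with $e_\eta$ independent of the data. By Step 2, the covariance of this Gaussian process is comparable to that of $P_\eta$. So (A.6) and (D.5) apply to it. Differentiating a Gaussian expectation gives

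$$\partial\hat L_n(\eta)=\int_I\mathbb E\Big[\varphi_\eta(t)^\top\partial m_\eta(t)+\tfrac12\operatorname{tr}\big\{A(v_\eta(t))\,\partial C_\eta(t,t)\big\}\ \Big|\ \mathcal D_n\Big]dt. \tag{D.6}$$

We used that $\partial m_\eta$ has zero cell averages. For $p=1$, $A$ stands for $2\delta_0$, and its conditional expectation is twice the conditional density at $0$.

In every dimension $A\ge0$ and $\mathbb E\operatorname{tr}A(v_\eta(t))\le C$. By (A.6), (D.4) and (D.5),

$$\mathbb E|\partial\hat L_n(\eta)|\le Cr_n,\qquad\text{so}\qquad \hat L_n(\eta)-\hat L_n(0)=O_P(r_n). \tag{D.7}$$

Now let $p\ge2$, and apply the linearization (C.6) with $k=3/2$. Partition $I$ into dyadic blocks $J$ with left ends $t_J$. On $J$, replace $A(v_\eta(t))$ by $A^\sharp(\bar v(t_J))$, where $A^\sharp$ is a bounded continuous truncation of $A$. For large $n$, the $L^{3/2}$ error is uniformly as small as we wish, by choice of the truncation and then of the partition. Up to an arbitrarily small error in $L^1$, $r_n^{-1}\partial\hat L_n(\eta)$ then equals $\sum_J\operatorname{tr}\{A^\sharp(\bar v(t_J))\,T_\eta(J)\}$, where

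$$T_\eta(J)=r_n^{-1}\int_J\big\{(m_\eta-\bar v)\,\partial m_\eta^\top+\tfrac12\partial C_\eta(t,t)\big\}\,dt .$$

By (D.5), $T_\eta(J)-T_0(J)\to0$ in $L^1$, and $T_0(J)$ has bounded mean. Its variance tends to $0$ by (D.1). Indeed, the covariance operator of $n^H(m_0-\bar v)$ is dominated by that of $n^H(v-\bar v)$, which has norm $O(n^{-1}+n^{2H-2})$.

Pass to a subsequence along which $\mathcal I$ and all the means $\mathbb ET_0(J)$ converge. Then there is a random vector $g$, a functional of $v$, such that

$$r_n^{-1}\nabla\hat L_n(\eta)\to g\ \text{ in }L^1,\qquad \hat L_n(\eta)=\hat L_n(0)+r_n\,g^\top\eta+o_P(r_n). \tag{D.8}$$

In the direction $(0,\Sigma)$ we have $\partial m=0$ and $\partial C_\eta=n^{-1/2}C_n$. By (A.2) with mean-zero bumps, $\operatorname{tr}\{AC_n(t,t)\}\ge cn^{-2H}B_k(t)^2A_{11}$ on cell $k$ whenever $A\ge0$. The corresponding component of $g$ is therefore at least $c\int_IA_{11}(v)>0$. Thus $g\ne0$ almost surely.

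*Step 5: the conditional fluctuations.* Couple the errors as $e_\eta=C_\eta^{1/2}Z$, with one white noise $Z$. For nonnegative operators,

$$\|C^{1/2}-C'^{1/2}\|_{HS}^2\le\|C-C'\|_{\rm tr},\qquad \|C^{1/2}-C'^{1/2}\|^2\le\|C-C'\| .$$

The first inequality is due to Powers and Størmer (1970). With Step 1 it gives $\mathbb E\|v_\eta-v_0\|_2^2\le Cn^{-1/2-2H}$.

Let $y(t)=\|v_\eta(t)-v_0(t)\|_{(2)}$. By (A.3) and (A.5), $\mathbb E|u(v_\eta(t))-u(v_0(t))|^2$ is at most $Cy(t)$ if $p=1$, and at most $Cy(t)^{9/5}$ if $p\ge2$. Jensen's inequality gives $\mathbb E\|\varphi_\eta-\varphi_0\|_2^2\le Cn^{-1/4}b_n$. The Gaussian Poincaré inequality in $Z$ now yields

$$\mathbb E\operatorname{Var}\big(L(v_\eta)-L(v_0)\mid\mathcal D_n\big)\le\mathbb E\big\|C_\eta^{1/2}\varphi_\eta-C_0^{1/2}\varphi_0\big\|_2^2\le Cn^{-1/4}a_n^2. \tag{D.9}$$

In both regimes this is negligible compared with $s_n^2$. Hence $s_n(\eta)/s_n\to1$. By Theorem 2, the $P_\eta$-conditional law of $(L-\hat L_n(\eta))/s_n$ tends weakly to $N(0,1)$ in probability.

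*Step 6: conclusion.* In the singular regime, $r_n=o_P(s_n)$. Steps 2 and 3, (D.7) and (D.9) give assertion (ii). Theorem 2 then gives (i), because $\mathbb P(\mathcal E|\mathcal D_n)\to1_{\mathcal E}$ in $L^1$.

For $p\ge2$, Step 2, (D.8) and (D.9) give, along the subsequence,

$$L_n^*=\hat L_n+r_n\,g^\top\mathcal I^{-1}U+o_P(r_n),\qquad \tau_n^2=(1+o_P(1))\big(s_n^2+r_n^2\,g^\top\mathcal I^{-1}g\big).$$

In the regular regime we may also assume that $s_n^2/r_n^2\to V\in(0,\infty)$. Since $g\ne0$, this proves (ii).

By Theorem 2, $(L-\hat L_n)/s_n$ is asymptotically standard normal given the data. With Step 2, this variable, $\mathcal I^{-1/2}U$ and $v$ are asymptotically independent. Given $v$, the limit of $(L-L_n^*)/r_n$ is therefore centered normal with variance $V+g^\top\mathcal I^{-1}g$, which is the limit of $\tau_n^2/r_n^2$. The initial subsequence was arbitrary, so (i) follows.

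For (iii), take a subsequence attaining the upper limit and refine it as above. Give $\eta$ the uniform prior on $\{|\eta|\le R\}$. By Step 2, the posterior of $\eta$ approaches, in total variation, the law $N(\mathcal I^{-1}U,\mathcal I^{-1})$ restricted to this ball.

Under $P_\eta$, the vector $\mathcal I^{-1}U-\eta$ is asymptotically $N(0,\mathcal I^{-1})$. Removing the restriction therefore costs an expected total variation that tends to $0$ as $n\to\infty$ and then $R\to\infty$.

By (D.8), Step 5 and contiguity, the law of $L$ given $\eta$ and the data approaches $N(\hat L_n+r_ng^\top\eta,\ s_n^2)$ in Kolmogorov distance. Averaging over the posterior, the law of $L$ given the data approaches $N(L_n^*,\tau_n^2)$ in the same iterated limit. This normal law gives mass at most $2\Phi(x)-1$ to any interval of length $2x\tau_n$. The infimum over $\eta$ is at most the prior average, which proves (iii). $\square$

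## References

Altmeyer, R. (2021). Approximation of occupation time functionals. *Bernoulli* 27.

Amblard, P.-O., Coeurjolly, J.-F., Lavancier, F., Philippe, A. (2013). Basic properties of the multivariate fractional Brownian motion. *Séminaires et Congrès* 28. arXiv:1007.0828.

Bewsher, J., Tosi, A., Osborne, M., Roberts, S. (2017). Distribution of Gaussian process arc lengths. *AISTATS*.

Blackwell, D., Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Didier, G., Zhang, K. (2017). The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments. *J. Time Ser. Anal.* 38. arXiv:1507.06567.

Gneiting, T., Kleiber, W., Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *J. Amer. Statist. Assoc.* 105.

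Ivanovs, J., Podolskij, M. (2022). Optimal estimation of the supremum and occupation times of a self-similar Lévy process. *Electron. J. Stat.* 16.

Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré Probab. Statist.* 34.

Jaramillo, A., Nourdin, I., Nualart, D., Peccati, G. (2023). Limit theorems for additive functionals of the fractional Brownian motion. *Ann. Probab.* 51.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Ann. Probab.* 32.

Johnson, D. S., London, J. M., Lea, M.-A., Durban, J. W. (2008). Continuous-time correlated random walk model for animal telemetry data. *Ecology* 89.

Mörters, P., Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

Noonan, M. J., Fleming, C. H., et al. (2019). Scale-insensitive estimation of speed and distance traveled from animal tracking data. *Movement Ecology* 7.

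Nourdin, I., Nualart, D., Tudor, C. A. (2010). Central and non-central limit theorems for weighted power variations of fractional Brownian motion. *Ann. Inst. H. Poincaré Probab. Statist.* 46.

Nourdin, I., Pe
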